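# Recovering a symmetric Lévy noise from its friction losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study long-term control with quadratic running loss and proportional friction, for Lévy noise with finite mean. The second derivative of the optimal loss in the friction parameter is proportional to the product of the velocities of the two no-trade boundaries. For symmetric noise, the loss curve alone determines the law of the noise by an explicit formula, its local exponent is never below two thirds, and dimensional analysis has a converse. Without symmetry, the curve does not determine the noise.

## 1. Introduction

This paper asks how much can be learnt about a source of uncertainty from what it costs to control it. In the model problem of Aurell and Muratore-Ginanneschi [1], a position $x$ incurs a loss $bx^2/2$ per unit time, and moving it costs $c$ per unit distance. For Brownian noise they find the optimal loss $\Lambda(c)=\frac12(9bD^2c^2)^{1/3}$. For noise of size $(dt)^\alpha$, their dimensional analysis gives $c^{2\alpha/(1+\alpha)}$. The exponent of $\Lambda$ thus reveals one number about the noise. What does the whole function reveal?

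We take the noise to be a Lévy process with finite mean, which includes random walks. The ends $x_\pm(c)$ of an optimal holding interval then satisfy an identity in which the noise does not appear:
$$\Lambda''=b\,x_+'\,x_-'\qquad\text{(Theorem 1).}$$
If the noise is symmetric, $\Lambda$ reveals all of it. Put $\rho=-\Lambda''/b$, and solve $y''+k^2\rho y=0$ in the variable $c$, with $y(0)=0$ and $y'(0)=1$. The characteristic exponent of the noise is
$$\psi(k)=\lim_{c\to\infty}\frac{b}{\rho^{-1/2}\,y'^2+k^2\rho^{1/2}\,y^2}\qquad\text{(Theorem 2).}$$

Still for symmetric noise, fees make up at least two thirds of the loss at every friction (Theorem 3). Also, $\Lambda$ is asymptotically a power with exponent in $[2/3,1)$ exactly when the noise is asymptotically stable of the corresponding index (Theorem 5). At small friction, this last statement carries over to growth-optimal portfolios, if the Kelly fraction is interior and the log-price is symmetric up to a part of finite variation (Theorems 4 and 5).

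Several ingredients are known. Optimality of reflecting strategies for Lévy noise is treated in [2,3]. The split of the loss into two thirds fees and one third displacement is known to leading order for diffusions [4,5]. Non-Brownian exponents appear in [6] for discretized hedging.

The closest work is that of Fourati [7,8], from which we take the idea of a Wiener–Hopf factorization with a bound on the range. She relates the two-sided exit problem to Krein strings and to scattering theory. For symmetric processes of bounded variation, she obtains a string whose spectral density is the Lévy exponent. Our uniqueness and Tauberian statements are patterned on the theory of such strings [9,10]. To our knowledge, it has not been observed that *the loss curve of the control problem is itself such a string*, with friction as length and $-\Lambda''/b$ as mass density. Our proofs use no spectral theory.

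## 2. Noise, range and transaction costs

A *noise* is a real Lévy process $Z$, not identically zero, with finite mean $\mu=EZ_1$. Its generator is
$$Lf=\mu f'+Df''+\int[f(\cdot+z)-f-zf']\,\nu(dz)=\mu f'+\mathcal K*f''. \tag{1}$$
Here $\mathcal K=D\delta_0+K(s)\,ds$, where $K(\mp s)=\int(\pm z-s)^+\nu(dz)$ for $s>0$. The function $K$ is locally integrable and decreases to zero on each side of the origin. A noise is *symmetric* if $-Z$ has the law of $Z$. In that case
$$Ee^{ikZ_t}=e^{-t\psi(k)},\qquad \psi(k)=Dk^2+\int(1-\cos kz)\,\nu(dz).$$

A control is an adapted càdlàg process $\eta$ of finite variation, with total variation $|\eta|_t$ up to time $t$. The position is $X=x+Z+\eta$. We fix $b>0$ and set
$$\Lambda(c)=\inf_\eta\ \limsup_{t\to\infty}\frac1t\,E\Big[\frac b2\int_0^tX_s^2\,ds+c\,|\eta|_t\Big]. \tag{2}$$

Let $S_t$ and $I_t$ be the running supremum and infimum of $Z$. For a width $w>0$, let $\theta$ be the first time the range $S_t-I_t$ exceeds $w$, and write
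$$m(w)=E\theta,\qquad T(w)=\int_0^wm(s)\,ds,\qquad \langle F\rangle_w=\frac1{m(w)}\,E\int_0^\theta F_t\,dt .$$
The function $m$ is positive, finite, nondecreasing, right-continuous and unbounded. For real $k$ put
$$A_-(w)=\langle e^{-ikI}\rangle_w,\qquad A_+(w)=\langle e^{ik(w-S)}\rangle_w .$$
We derive two properties of these averages in discrete time, and then pass to the limit.

Let $Z_n$ be a nonzero random walk, with sums in place of time integrals. Cut a path of length $n$ where it first attains $S_n$. The range is at most $w$ exactly when both pieces stay within $w$ below that level. Summing over the lengths of the pieces gives
$$\sum_nP(\theta>n,\ S_n\in dx,\ S_n-Z_n\in dx')=F_1(dx)\,F_2(dx'),$$
where
$$F_1(dx)=\sum_{j\ge0}P(Z_j-w\le Z_i<Z_j\text{ for }i<j;\ Z_j\in dx),$$
$$F_2(dx')=\sum_{j\ge0}P(-w\le Z_i\le0\text{ for }i\le j;\ -Z_j\in dx').$$
So $S$ and $S-Z$ are independent under $\langle\cdot\rangle_w$. For a symmetric walk they also have the same law, since the reversal $Z_i\mapsto Z_{n-i}-Z_n$ preserves the law and the range of the path and exchanges the two variables. Thus, in the symmetric case,
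$$S\text{ and }S-Z\text{ are i.i.d. under }\langle\cdot\rangle_w,\qquad \langle e^{ikZ}\rangle_w=|A_+|^2. \tag{3}$$

For any walk, step $\theta$ sets either a new maximum, with probability $p(w)$, or a new minimum, with probability $q=1-p$. We have
$$P(\text{new minimum},\ S_\theta\in dx)=F_1(dx)\int F_2(dx')\,P(x'-Z_1>w).$$
Given a new minimum, $S_\theta$ therefore has the law of $S$ under $\langle\cdot\rangle_w$. The same holds for $I$, given a new maximum.

Let $Y(w)$ equal $-I_\theta$ at a new maximum and $w-S_\theta$ at a new minimum. As a function of $w$, this is the linear interpolation of the points $(S_n-I_n,-I_n)$. Its slope is $0$ in the first case and $1$ in the second. Taking expectations in $e^{ikY(w)}=1+ik\int_0^wY'e^{ikY}$ gives
$$pA_-+qA_+=1+ik\int_0^w q(s)A_+(s)\,ds. \tag{4}$$

Now sample a noise at the multiples of $2^{-j}$. At each continuity time, the sampled maximum increases to $S_t$ and the sampled minimum decreases to $I_t$. The indicator that the sampled range is at most $w$ decreases to its continuous-time version. By dominated convergence the averages converge for every $w$, so (3) holds for symmetric noises.

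Along a subsequence, the functions $p$ converge weak-$*$ in $L^\infty$ to a function with values in $[0,1]$. We call it $p$ again, and put $q=1-p$. Then (4) holds for almost every $w$. For symmetric noise $p=q=\frac12$, and (4) holds for every $w$.

## 3. Long-term losses as a function of friction

Define the width $w=w(c)$ and the nested intervals $[x_-,x_+]$ by
$$c=\frac b2\,T(w),\qquad x_+=\int_0^wq,\qquad x_-=-\int_0^wp. \tag{5}$$
Then $w'=2/(bm)$, $x_+'=qw'$ and $x_-'=-pw'$ almost everywhere. Moreover $w(0+)=0$, and $w=o(c)$ at infinity. We first solve the control problem at fixed $c$, then vary $c$, and then invert.

### 3.1 Hamilton–Jacobi–Bellman

The mean time that $x+Z$ takes to leave $[x_-,x_+]$ is
$$u_c(x)=E\int_0^\infty\mathbf 1\{x_--I_t\le x\le x_+-S_t\}\,dt. \tag{6}$$
Hence $0\le u_c\le m$, and
$$\int u_c=E\int_0^\infty(w-S_t+I_t)^+dt=T(w)=2c/b .$$
In the sense of distributions,
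$$Lu_c\ge-1\ \text{ on }\mathbb R,\qquad Lu_c=-1\ \text{ on }(x_-,x_+). \tag{7}$$

Indeed, the Markov property gives $u_c(x)\le t+Eu_c(x+Z_t)$. Every mollification $\tilde u$ inherits this inequality, so $L\tilde u\ge-1$. Near an interior point we have $u_c=E\tau+Eu_c(\cdot+Z_\tau)$, where $\tau$ is the exit time of $Z$ from a small interval around $0$. Fine mollifications inherit this too, and Dynkin's formula gives $E\int_0^\tau(1+L\tilde u)(x+Z_s)\,ds=0$. The function $1+L\tilde u$ is continuous and nonnegative, so it vanishes at $x$.

Choose $J=J_c$ with $J''=bu_c$ and $J'(\pm\infty)=\pm c$. Then $|J'|\le c$, with equality outside $(x_-,x_+)$, and
$$LJ=b\,\big(\tfrac\mu2\,\mathrm{sgn}+\mathcal K\big)*u_c . \tag{8}$$
By (7), $LJ+bx^2/2$ is convex on $\mathbb R$ and affine on the interval. Thus $LJ$ has a continuous version, which is uniformly continuous because it has limits at $\pm\infty$. There are also numbers $x_0$ and $\lambda$, depending on $c$, such that
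$$LJ+\tfrac b2(x-x_0)^2\ge\lambda,\qquad\text{with equality on }[x_-,x_+]. \tag{9}$$

Mollifications of $J$, $J'$ and $LJ$ converge uniformly. Applying Itô's formula to them gives, whenever $E|\eta|_t<\infty$,
$$EJ(X_t)-J(x)\ge E\int_0^tLJ(X_s)\,ds-c\,E|\eta|_t. \tag{10}$$
The martingale terms have mean zero because $J'$ is bounded and $E|Z_1|<\infty$. A control of finite long-term cost has $\liminf E|X_t|/t=0$. So (9) and (10) show that every control costs at least $\lambda$ when the running loss is centred at $x_0$.

Skorokhod reflection on $[x_-,x_+]$ trades only inwards, and only where $|J'|=c$. Itô's formula for one fine mollification shows that its variation is integrable. It therefore gives equality in (9) and (10), and is optimal, with cost $\lambda$.

It follows that $x_0\in[x_-,x_+]$, since otherwise a small translation of the interval would lower the cost. The interval also contains $0$, so
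$$|x_0(c)|\le w(c). \tag{11}$$

The same verification applies to a random walk with step law $\nu$ and one trade after each step, using $Lf=\int[f(\cdot+z)-f]\,\nu(dz)$. Such a walk has the same loss curve as the corresponding compound Poisson noise.

### 3.2 Friction as a time variable

Put
$$y(c)=\frac b2\int e^{ikx}u_c(x)\,dx,\qquad a_\pm=e^{ikx_-}A_\pm .$$
Integrating (6) against $e^{ikx}$ gives the first identity below, and differentiating the limits of that integration gives the second:
$$a_+-a_-=\frac{2ik}{bm}\,y,\qquad y'=qa_++pa_-\quad\text{a.e.} \tag{12}$$
By (4), $y'=e^{ikx_-}\big(1+ik\int_0^wqA_+\big)$. So $y'$ is continuous, locally Lipschitz for $c>0$, and equal to $1$ at $c=0$. Furthermore,
$$\frac{dy'}{dw}=ik\,(qa_+-py')=ik\,\big[(q-p)\,y'+pq\,(a_+-a_-)\big].$$
Multiplying by $w'=2/(bm)$ and using (12), we obtain
$$y''=ik\,(x_+'+x_-')\,y'+k^2x_+'x_-'\,y. \tag{13}$$
This is a wave equation for $u_c(x)$, with $c$ as time and the no-trade boundaries as characteristics.

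For smooth $\chi$ let $M_\chi(c)=b\int u_c\chi$. The $u_c$ have compact support, $|y|\le c$ and $|y'|\le1$. Fourier inversion therefore turns (13) into
$$M_\chi''=(x_+'+x_-')\,M_{\chi'}'-x_+'x_-'\,M_{\chi''}, \tag{14}$$
with $M_\chi'$ locally Lipschitz.

Fix $c_0>0$ and a test function $\varphi$ supported inside the interval belonging to $c_0$. Let $\chi$ be the convolution of $\varphi$ with the reflection of the kernel in (8). Then $M_\chi=\int\varphi\,LJ$, and likewise for $\chi'$, $\varphi'$ and for $\chi''$, $\varphi''$. For $c>c_0$ these integrals can be read off from (9).

First take $\int\varphi=0$ and $\int x\varphi=1$. Then $M_\chi=bx_0+\text{const}$, $M_{\chi'}=b$ and $M_{\chi''}=0$. By (14), $x_0$ is an affine function of $c$. By (11) it tends to zero at $0$ and is $o(c)$ at infinity. Hence $x_0=0$ and $\lambda=\Lambda(c)$.

Next take $\int\varphi=1$. Then
$$M_\chi=\Lambda(c)-\frac b2\int x^2\varphi, \tag{15}$$
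while $M_{\chi'}$ is constant and $M_{\chi''}=-b$. Substituting in (14) proves the first result.

**Theorem 1.** *For every Lévy noise with finite mean, reflection on the interval (5) is optimal in (2). The derivative $\Lambda'$ exists and is locally Lipschitz on $(0,\infty)$, and $\Lambda''=b\,x_+'x_-'$ almost everywhere.*

In particular $\Lambda$ is concave. Reflection on a small fixed interval shows that $\Lambda(0+)=0$, and hence $0\le c\Lambda'\le\Lambda$.

### 3.3 The inverse problem

Let the noise be symmetric. Then $x_\pm=\pm w/2$ and $a_-=\overline{a_+}$. Reading $\Lambda''$ as a right derivative, we have for every $c$
$$\rho:=-\frac{\Lambda''}{b}=\frac1{(bm)^2},\qquad w(c)=2\int_0^c\sqrt\rho. \tag{16}$$
So the loss curve already gives the width $w$ and the characteristic time $m$. A change of variable gives
$$\Lambda-c\Lambda'=b\int_0^cs\,\rho(s)\,ds=\frac b4\int_0^w\frac{T(s)}{m(s)}\,ds. \tag{17}$$
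Equation (13) becomes the string equation $y''+k^2\rho y=0$, or
$$y(c)=c-k^2\int_0^c(c-s)\,\rho(s)\,y(s)\,ds. \tag{18}$$
Since $s\rho(s)$ is integrable at zero, Gronwall's lemma shows that (18) has only one solution with $y(c)/c$ locally bounded. Thus $\Lambda$ determines $y$.

By (12), and because (4) now holds for every $w$, we have $a_+=y'+ik\sqrt\rho\,y$. Together with (3) this yields
$$H(c,k):=\rho^{-1/2}y'^2+k^2\rho^{1/2}y^2=bm\,|a_+|^2=b\,E\int_0^\theta e^{ikZ_t}\,dt .$$
By Dynkin's formula,
$$\psi(k)\,H(c,k)=b\,\big(1-Ee^{ikZ_\theta}\big). \tag{19}$$

A symmetric noise is unbounded above and below. Almost surely, then, its range over $[1,t]$ eventually equals its range over $[0,t]$. So for all large $w$ we have $Z_\theta=Z_1+\tilde Z_{\tilde\theta}$, where the tildes refer to the process $Z_{1+t}-Z_1$, which is independent of $Z_1$. Therefore
$$\big(1-e^{-\psi(k)}\big)\,Ee^{ikZ_\theta}\longrightarrow0\qquad(c\to\infty).$$
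If $\psi(k)>0$, (19) gives $b/H\to\psi(k)$. If $\psi(k)=0$, then $H=bm\to\infty$, with the same conclusion. This recovers the noise from the whole curve.

We next find what an initial piece of the curve determines. Suppose two symmetric noises have the same loss on $(0,c_0]$, and put $w_0=w(c_0)$. By (16) and (18), they have the same $m$ and $A_+$ for all $w<w_0$. By (3), applied for all these $w$, the triple $(S,I,Z)$ has the same expected occupation measure on $\{S-I<w_0\}$. So the two noises, killed on leaving a closed interval of length $w<w_0$, have the same Green operator $G$.

For a test function $f$ supported inside this interval, $GL_1f=-f=GL_2f$. The continuous function $g=(L_1-L_2)f$ thus satisfies $Gg=0$. The strong Markov property gives $E\int_0^\tau g(x+Z_s)\,ds=0$ for exit times $\tau$ from small intervals, so $g=0$ in the interior. Hence $(\mathcal K_1-\mathcal K_2)''=0$ on $(-w_0,w_0)$. Being even, $\mathcal K_1-\mathcal K_2$ is constant there. By (8) and (9), the constant is zero.

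Conversely, suppose the kernels agree on $(-w_0,w_0)$. The noises then have the same $D$, the same $\nu$ on $(-w_0,w_0)$, and the same total rate of the remaining jumps. Any such jump ends a stay in an interval shorter than $w_0$. So $m$ and $u_c$ agree for $c<c_0$, and by (8) and (9) the losses agree.

**Theorem 2.** *A symmetric Lévy noise with finite mean is determined, among such noises, by its loss curve. With $\rho=-\Lambda''/b$ and $y$ given by (18), for every real $k$,*
$$\psi(k)=\lim_{c\to\infty}\frac{b}{\rho^{-1/2}y'^2+k^2\rho^{1/2}y^2}.$$
*Two such noises have the same loss on $(0,c_0]$ if and only if their kernels $\mathcal K$ agree on $(-w(c_0),w(c_0))$.*

Frictions up to $c_0$ thus reveal $D$ and the Lévy measure of the jumps shorter than the holding interval. Of the longer jumps, they reveal only the total rate and the mean absolute size.

Symmetry cannot be dropped. For a strictly stable noise of index $\beta\in(1,2)$ and any skewness, scaling gives $\Lambda=Cc^{2/(1+\beta)}$. The constant is finite by Theorem 1, and positive by (9), since $LJ\ge0$ when $\mu=0$. A linear change of time makes $C$ any positive number. So stable noises of every skewness share one loss curve.

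### 3.4 Fees and displacement

Comparing the optimal strategy for $c$ with (9) and (10) at neighbouring frictions shows that it trades at rate $\Lambda'(c)$. The loss therefore consists of fees $c\Lambda'$ and a displacement term $\Lambda-c\Lambda'$. We compare the two for symmetric noise.

Let $\pi$ be the symmetrized law of $w/2-S$ under $\langle\cdot\rangle_w$. It is carried by the holding interval, and its Fourier transform is $\mathrm{Re}\,a_+=y'$. Letting $k\to0$ in $y'=1-k^2\int_0^c\rho y$ and using (17), we find
$$\int x^2\,d\pi=\frac2b\,(\Lambda-c\Lambda'). \tag{20}$$

For $c'>c$ we have $u_{c'}\ge u_c$, and (9) gives
$$b\,\mathcal K*(u_{c'}-u_c)\le\Lambda(c')-\Lambda(c)$$
on the larger interval. The left side is continuous, and outside that interval it decreases with $|x|$. So the inequality holds everywhere. Dividing by $c'-c$ and letting $c'\downarrow c$ gives $\mathcal K*\pi\le\Lambda'(c)/2$ as distributions.

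Fix $c'>c$ again. Let $r$ be an even mollification of $\pi$ supported inside the interval for $c'$, and put $v=\int x^2r\ge\int x^2d\pi$. Let $f$ be the compactly supported function with $f'=-xr$, so that $\int f=v$. The form $\mathcal E(f,g)=-\int fLg$ is symmetric and nonnegative, because $\psi\ge0$. Since $\mathcal K$ is even and nonnegative, the inequality $2xx'\le x^2+x'^2$ gives
$$\mathcal E(f,f)=\int xr\;\mathcal K*(xr)\le\int x^2r\;\mathcal K*r\le\tfrac12\,v\,\Lambda'(c).$$

For a fine mollification $\tilde u$ of $u_{c'}$, (7) gives $\mathcal E(f,\tilde u)=v$ and $\mathcal E(\tilde u,\tilde u)\le\int\tilde u=2c'/b$. By Cauchy–Schwarz, $v\le c'\Lambda'(c)/b$. Letting $c'\downarrow c$ and using (20), we obtain $2(\Lambda-c\Lambda')\le c\Lambda'$.

**Theorem 3.** *For symmetric Lévy noise with finite mean, $c\Lambda'(c)\ge\frac23\Lambda(c)$ for every $c>0$. Equivalently, $\Lambda(c)/c^{2/3}$ is nondecreasing.*

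By Theorem 2, Brownian motion is the only such noise with equality at every $c$. Equality at isolated values can occur otherwise. The simple random walk reflected on an interval of integer width $n$ is uniform on $n+1$ sites and trades at rate $1/(n+1)$. It is optimal at $c=bn(n+1)(n+2)/12$, where the fees are exactly twice the displacement loss. We do not know whether Theorem 3 holds without symmetry.

### 3.5 Back to stock and bond

Let the log-price of a stock be $Z+N$. Here $Z$ is a symmetric noise, and $N$ is an independent Lévy process of finite variation and finite mean, with generator $L_N$. The term $N$ allows for drift and skewness.

As in [1], we consider portfolios with stock fraction $l\in(0,1)$ and use the variable $\xi=\log\frac l{1-l}$, so that $\xi=\xi_0+Z+N+\eta$. With fee rate $\gamma$, a trade $d\eta$ lowers log-wealth by
$$\frac{\gamma\,l(1-l)}{1\pm\gamma l}\,|d\eta|,$$
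where the sign is that of $d\eta$. For a block trade, this expression is integrated along the trade.

Apart from fees, expected log-wealth grows at the rate $g=(L+L_N)\log(1+e^\xi)$. This function is bounded, and has a negative second derivative in $l$. Assume that its maximum is at an interior point $l_*$, corresponding to $\xi_*$. Let $\Lambda_{\rm K}(\gamma)$ be $g(\xi_*)$ minus the optimal long-term growth rate of expected log-wealth. Put
$$x=\xi-\xi_*,\qquad F(x)=g(\xi_*)-g(\xi),\qquad b=F''(0),$$
$$c=\gamma\,l_*(1-l_*),\qquad \omega(x)=\frac{l(1-l)}{l_*(1-l_*)}.$$
The fee per unit trade is $c\,\omega(x)(1+O(\gamma))$. Let $\Lambda$, $w$ and $J$ refer to $Z$, and let $\gamma\to0$, so that $w\to0$ and $\Lambda\to0$.

For an upper bound, cancel $N$ by trading, at cost $O(\gamma)$, and reflect $Z$ on $[-w/2,w/2]$. On this interval $F=(1+o(1))bx^2/2$ and $\omega=1+o(1)$. After a jump $z$, the trade has size at most $|z|$ and takes place within $|z|$ of the interval. Since $\omega$ is bounded and Lipschitz, the additional fee is $O(\gamma\min(|z|,z^2))$, which is $\nu$-integrable. Hence $\Lambda_{\rm K}\le(1+o(1))\Lambda+O(\gamma)$.

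For a lower bound, note that $LJ\ge(\Lambda-bx^2/2)^+$ by (8) and (9). Choose a mollification $\tilde J$ with $|L\tilde J-LJ|\le\gamma$ and with $\tilde J''$ supported in $[-w,w]$. Define $\Phi$ by $\Phi'=\omega\tilde J'/(1+\gamma)$. Then $\Phi$ is bounded, and no trade lowers $\Phi$ by more than its fee.

We have $L_N\Phi=O(\gamma)$. Also $\mathcal K*(\omega'\tilde J')=O(\gamma)$, because $\omega'$ is bounded and integrable. Since $\mathcal K$ and $\tilde J''$ are nonnegative, it follows that
$$(L+L_N)\Phi\ge(1-o(1))\,(\Lambda-\tfrac b2x^2)^+-O(\gamma).$$
Moreover $F\ge(1-o(1))\min(\Lambda,bx^2/2)$. Both bounds are uniform in $x$. Adding them and applying Itô's formula to $\Phi$ gives the matching lower bound.

**Theorem 4.** *Suppose the log-price is the sum of a symmetric noise $Z$ and an independent Lévy process of finite variation, both with finite mean, and that the Kelly fraction $l_*$ lies in $(0,1)$. Then, as $\gamma\to0$,*
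$$\Lambda_{\rm K}(\gamma)=(1+o(1))\,\Lambda\big(\gamma\,l_*(1-l_*)\big)+O(\gamma).$$

This is a leading-order statement. We do not claim that $\Lambda_{\rm K}$ determines the whole law of the returns.

## 4. Dimensional analysis and its converse

All noises in this section are symmetric. We first need orders of magnitude. Let
$$h(w)=\frac D{w^2}+\int\min\Big(1,\frac{z^2}{w^2}\Big)\,\nu(dz).$$
Directly from the definitions,
$$\tfrac14h(w)\le h(2w)\le h(w),\qquad \psi(k)\le2h(1/|k|),\qquad \tfrac17h(w)\le w\int_0^{1/w}\psi\le2h(w). \tag{21}$$
Write $\asymp$ for comparability up to absolute constants. Then $m\asymp1/h$, which is Pruitt's estimate [11]. For the upper bound, (19) gives $\psi\,m\,|a_+|^2\le2$, while $|a_+|\ge\cos\frac12$ for $|k|\le1/w$. For the lower bound, apply Dynkin's formula to a smooth bump of width $w$.

It follows that $T\asymp wm$, so (5) and (17) give
$$c\asymp\frac{bw}{h(w)},\qquad \Lambda-c\Lambda'\asymp bw^2. \tag{22}$$
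The probability density $bu_c/2c$ is then $O(1/w)$, and the function $\chi$ in (15) vanishes at infinity. So $\Lambda=o(c)$ at infinity, and (16) integrates to
$$\Lambda'(c)=\int_{w(c)}^\infty\frac{ds}{2m(s)}. \tag{23}$$

We now show that the correspondence in Theorem 2 is continuous in both directions. For noises $Z^n$ and $Z$, we claim that $\Lambda_n\to\Lambda$ pointwise if and only if
$$\psi_n\to\psi\ \text{ pointwise}\qquad\text{and}\qquad\lim_{R\to\infty}\limsup_n\int_R^\infty h_n=0. \tag{24}$$

Assume (24). Lévy processes whose exponents converge also converge in the Skorokhod topology [12, Corollary VII.3.6]. So their ranges at a fixed time converge in law. Choose $t_0$ with $P(|Z_{t_0}|\le w)<\frac12$. For large $n$, the range of $Z^n$ at time $jt_0$ is at most $w$ with probability at most $2^{-j}$. Dominated convergence in $T(w)=\int_0^\infty E(w-S_t+I_t)^+dt$ now gives $T_n\to T$. By convexity, $m_n\to m$ almost everywhere, and $w_n(c)\to w(c)$. Equations (23) and (17), with the second condition in (24) and the bound $T_n(s)/m_n(s)\le s$, give $\Lambda_n\to\Lambda$.

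Conversely, let $\Lambda_n\to\Lambda$. By concavity $\Lambda_n'\to\Lambda'$. By (22), each sequence $w_n(c)$ is bounded away from zero and infinity, and hence so is $h_n(1)$. By (23),
$$\int_{w_n(c)}^\infty h_n\asymp\Lambda_n'(c)\longrightarrow\Lambda'(c),$$
which is small for large $c$. This proves the second condition in (24).

By (21), the laws of $Z_1^n$ are then tight. Any limit belongs to a symmetric Lévy process. That process is nonzero by (21), and it has finite mean because Fatou's lemma makes its function $h$ integrable at infinity. By the first half of the claim, its loss curve is $\Lambda$. By Theorem 2, it has the law of $Z$. This proves the claim.

Consider the stable noise $\psi=\kappa|k|^\beta$ with $1<\beta\le2$. Its mean exit time is $(w^2/4-x^2)^{\beta/2}/(\kappa\,\Gamma(1+\beta))$, by [13]. So (5) and (16) give the loss
$$\Lambda_{\kappa,\beta}(c)=\frac{bw^2}{8(\beta-1)},\qquad w^{1+\beta}=\frac{2\kappa c}b\;\frac{\Gamma(1+\beta)\,\Gamma(2+\beta)}{\Gamma(1+\beta/2)^2}. \tag{25}$$
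For $\beta=2$ and $\kappa=D$, these are the width and the loss found in [1].

For a general symmetric noise, the rescaled process $\varepsilon^{-1}Z_{\varepsilon^\beta t}$ has exponent $\varepsilon^\beta\psi(k/\varepsilon)$ and loss $\varepsilon^{-2}\Lambda(\varepsilon^{1+\beta}c)$. We apply the claim as $\varepsilon\to0$ or $\varepsilon\to\infty$. If $\psi\sim\kappa|k|^\beta$ at the relevant end, the second condition in (24) is automatic. Indeed, (21) gives $h(s)=O(s^{-\beta})$ there, so the integral in (24) is
$$\varepsilon^{\beta-1}\int_{R\varepsilon}^\infty h=O(R^{1-\beta})+o(1).$$
Together with Theorem 4, this proves the last result.

**Theorem 5.** *For symmetric Lévy noises with finite mean, convergence of loss curves is equivalent to (24). In particular, for $1<\beta\le2$ and $\kappa>0$,*
$$\Lambda\sim\Lambda_{\kappa,\beta}\ \ (c\to0)\iff\psi(k)\sim\kappa|k|^\beta\ \ (k\to\infty),$$
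$$\Lambda\sim\Lambda_{\kappa,\beta}\ \ (c\to\infty)\iff\psi(k)\sim\kappa|k|^\beta\ \ (k\to0).$$
*In the market of Theorem 4, the first pair of conditions is also equivalent to $\Lambda_{\rm K}(\gamma)\sim\Lambda_{\kappa,\beta}(\gamma\,l_*(1-l_*))$ as $\gamma\to0$.*

With $\alpha=1/\beta$, the exponent in (25) is the $2\alpha/(1+\alpha)$ of dimensional analysis. The closing remark of [1] suggests that the Brownian solution should apply as soon as the noise is Gaussian on the time scale of rehedging. For the loss in the model problem with symmetric Lévy noise, (24) with a Brownian limit makes that condition precise, and shows that it is necessary as well as sufficient.

## References

1. E. Aurell and P. Muratore-Ginanneschi, *Financial friction and multiplicative Markov market games*, arXiv:cond-mat/9908253.
2. E. J. Baurdoux and K. Yamazaki, *Optimality of doubly reflected Lévy processes in singular control*, arXiv:1408.0847.
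3. E. Mordecki and F. Oliú, *Two sided long-time optimization singular control problems for Lévy processes and Dynkin's games*, arXiv:2403.05731.
4. L. C. G. Rogers, *Why is the effect of proportional transaction costs $O(\delta^{2/3})$?*, Contemp. Math. 351 (2004).
5. J. Kallsen and J. Muhle-Karbe, *The general structure of optimal investment and consumption with small transaction costs*, arXiv:1303.3148.
6. M. Rosenbaum and P. Tankov, *Asymptotically optimal discretization of hedging strategies with jumps*, Ann. Appl. Probab. 24 (2014).
7. S. Fourati, *Krein's theory applied to fluctuations of Lévy processes*, arXiv:math/0508612.
8. S. Fourati, *Fluctuations of Lévy processes and scattering theory*, arXiv:math/0701271.
9. S. Kotani and S. Watanabe, *Krein's spectral theory of strings and generalized diffusion processes*, Lecture Notes in Math. 923 (1982).
10. Y. Kasahara, *Spectral theory of generalized second order differential operators and its applications to Markov processes*, Japan. J. Math. 1 (1975).
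11. W. E. Pruitt, *The growth of random walks and Lévy processes*, Ann. Probab. 9 (1981).
12. J. Jacod and A. N. Shiryaev, *Limit Theorems for Stochastic Processes*, 2nd ed., Springer, 2003.
13. R. K. Getoor, *First passage times for symmetric stable processes in space*, Trans. Amer. Math. Soc. 101 (1961).
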